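\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}
\title{On Trade in Bilateral Oligopolies with Altruistic Agents:\\ A Short Proof of a Corrected Existence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper revisits the theorem of Lombardi and Tonin (arXiv:1803.03994) that a bilateral oligopoly has an equilibrium with trade when altruism is directed at the opposite side of the market. Two four-agent examples show that the theorem is false as stated. We give a short proof of a corrected version, which keeps their regularity assumptions. It requires a threshold inequality on marginal rates of substitution at the endowments. It also requires each altruist to have a competitor with infinite marginal utility for the commodity he lacks, unless unmatched offers are forfeited. In the original game, these are the weakest sufficient conditions that refer only to those rates and to which agents may be altruistic. The proof uses one first-order inequality and one fixed point, with no sequence of perturbed games.\\

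\noindent \textit{JEL classification:} C72, D43, D51.

\noindent \textit{Keywords:} Bilateral oligopoly, strategic market game, trade equilibrium, altruism.
\end{abstract}

\section{Introduction}
Nobody gains by bringing goods to a market that everybody else avoids. Autarky is therefore an equilibrium of the market games of Shapley and Shubik (1977), and a useful existence theorem has to produce a different one. We consider this problem in the bilateral oligopoly of Gabszewicz and Michel (1997), where each agent owns one of two commodities and chooses how much of it to offer for the other.

Bloch and Ferrer (2001) obtain an equilibrium with trade for selfish agents who all satisfy Inada conditions. Lombardi and Tonin (2018) let agents be altruistic towards the opposite side of the market. Their main theorem asserts that trade occurs as soon as a single agent has infinite marginal utility for the commodity he lacks.\footnote{All our statements about that paper refer to the arXiv version. We have not examined the hypotheses of the later journal version, and make no claim about it.} We call an agent \textit{eager} if this marginal utility is infinite at his endowment.

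That theorem cannot be proved as stated, because it is false. One eager agent is not enough even when everybody is selfish (Example 1). Altruism adds a second obstacle: an altruist who is the only supplier of a commodity may prefer to close the market, so that the other side recovers its offers (Example 2).

We prove a corrected theorem for the same game and the same class of utility functions. It has two hypotheses. The first is an inequality on marginal rates of substitution at the endowments, which holds whenever two agents on the same side are eager. The second is that each altruist has an eager competitor on his own side. Thus two eager agents on each side always suffice. Two on one side suffice if all agents are selfish, or if unmatched offers are forfeited instead of returned. We also show that the two hypotheses cannot be relaxed without information beyond those rates and the list of agents who may be altruistic.

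Two methods have been used for this existence problem. Lombardi and Tonin (2018) follow Dubey and Shubik (1978). They add outside offers to the market, find an equilibrium of each perturbed game, bound its price through the Uniform Monotonicity Lemma, study its Kuhn-Tucker conditions, and pass to the limit. Dickson and Hartley (2008) construct strategic supply and demand curves from market shares. Their method also gives uniqueness, but it is developed for selfish agents and needs a normality assumption on preferences.

Our argument needs neither construction. Adding up first-order inequalities shows that, when either total offer is positive but small, somebody wants to offer more. Hence a small floor on the two totals cannot bind. One fixed point gives an equilibrium subject to the floor, and concavity removes the floor.

The ingredients have known origins. Summing first-order conditions through market shares, and the resulting comparison of two threshold prices, come from Dickson and Hartley (2008). Equilibrium under a joint constraint goes back to Debreu (1952) and Rosen (1965); see also Banks and Duggan (2001). That gains from trade need not produce trade is known from Cordella and Gabszewicz (1998) and Dickson and Hartley (2011). What we add is the use of the threshold comparison to make a floor slack, which dispenses with normality and allows altruism, together with the treatment of the altruistic sole supplier.

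The model is set out in Section 2. Section 3 states the theorem, Section 4 gives the counterexamples, and Section 5 offers final comments. The existence proof is given in full in the appendix.

\section{Mathematical model}
The finite set of agents $I$ is partitioned into two types, $I^1$ and $I^2$. An agent $i\in I^1$ has endowment $(x_i^0,0)$ with $x_i^0>0$, and an agent $i\in I^2$ has endowment $(0,y_i^0)$ with $y_i^0>0$.

\bigskip

\noindent \textbf{Assumption 1} $|I^1|\geq 2$ and $|I^2|\geq 2$.

\bigskip

Agent $i$ has an internal utility $u_i:\mathbb{R}^2_+\to\mathbb{R}$ and ranks allocations by
\[
V_i(x,y)=u_i(x_i,y_i)+\sum_{j\neq i}\gamma_i^j\,u_j(x_j,y_j).
\]
Throughout the paper, as in the theorem of Lombardi and Tonin (2018), concern for others is altruistic and directed at the opposite side:
\begin{equation}\label{gamma}
\gamma_i^j=0\ \text{ if $j\neq i$ has the type of $i$,}\qquad 0\leq\gamma_i^j\leq 1\ \text{ if $j$ has the other type.}
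\end{equation}
Agent $i$ is an \textit{altruist} if one of these weights is positive, and \textit{selfish} otherwise.

\bigskip

\noindent \textbf{Assumption 2} Every $u_i$ is concave, strictly increasing, continuous and continuously differentiable. Partial derivatives may equal $+\infty$ on the boundary of $\mathbb{R}^2_+$.

\bigskip

Each $i\in I^1$ offers $a_i\in[0,x_i^0]$ and each $i\in I^2$ offers $b_i\in[0,y_i^0]$. Let $S$ be the set of profiles of offers, and put $A=\sum_{i\in I^1}a_i$ and $B=\sum_{i\in I^2}b_i$. The market is \textit{open} if $A>0$ and $B>0$. The bundles are then
\begin{equation}\label{rule}
(x_i,y_i)=\Big(x_i^0-a_i,\ a_i\frac BA\Big)\ \text{ for } i\in I^1,\qquad
(x_i,y_i)=\Big(b_i\frac AB,\ y_i^0-b_i\Big)\ \text{ for } i\in I^2.
\end{equation}
If the market is not open, all offers are returned and agents consume their endowments. This defines the game $\Gamma(\gamma)$ of Lombardi and Tonin (2018). We write $\Gamma^f(\gamma)$ for the variant in which such unmatched offers are forfeited: if the market is not open, each agent loses his offer and receives nothing.

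\bigskip

\noindent \textbf{Definition 1} A \textit{trade equilibrium} is a profile at which the market is open and no agent $i$ can increase $V_i$ by changing only his own offer.

\bigskip

The remaining hypothesis of Lombardi and Tonin (2018) is the following.

\bigskip

\noindent \textbf{Assumption 3} Either some $i\in I^1$ has $\partial u_i(x_i,0)/\partial y_i=\infty$ for all $x_i>0$, or some $i\in I^2$ has $\partial u_i(0,y_i)/\partial x_i=\infty$ for all $y_i>0$.

\bigskip

To state its replacement, define the marginal rates of substitution
\[
m_i=\frac{\partial u_i/\partial x_i}{\partial u_i/\partial y_i}\ \text{ for } i\in I^1,\ x_i>0,\qquad
m_i=\frac{\partial u_i/\partial y_i}{\partial u_i/\partial x_i}\ \text{ for } i\in I^2,\ y_i>0.
\]
By concavity and strict monotonicity, each numerator is finite and each denominator lies in $(0,\infty]$. So $m_i$ is finite, non-negative and continuous.\footnote{Only upper semicontinuity of $m_i$ is used, and this holds however continuity of derivatives at the boundary is interpreted. Indeed, by concavity the numerator is an infimum of backward difference quotients and the denominator is a supremum of forward ones, and these quotients are continuous.} Let $m_i^0$ be its value at agent $i$'s endowment. Agent $i$ is eager exactly when $m_i^0=0$.

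\bigskip

\noindent \textbf{Assumption 3$'$} There are sets $J^1\subseteq I^1$ and $J^2\subseteq I^2$, each with at least two members, such that the functions
\[
P^t=\frac{1}{|J^t|-1}\sum_{i\in J^t}m_i(x_i,y_i),\qquad t=1,2,
\]
satisfy $P^1P^2<1$ at the endowments.

\bigskip

With two agents on each side, this reads $(m_1^0+m_2^0)(m_3^0+m_4^0)<1$. It can hold when nobody is eager. The last assumption is vacuous when all agents are selfish.

\bigskip

\noindent \textbf{Assumption 4} For each altruist, some other agent of the same type is eager.

\section{Altruistic agents}
The corrected existence result is as follows.

\bigskip

\noindent \textbf{Theorem} Let the weights satisfy (\ref{gamma}), and let Assumptions 1, 2 and 3$'$ hold. Then $\Gamma^f(\gamma)$ has a trade equilibrium. If Assumption 4 also holds, then $\Gamma(\gamma)$ has a trade equilibrium.

\bigskip

The appendix proves this from the theorems of Berge and Kakutani. The next statement is the special case closest to the original claim.

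\bigskip

\noindent \textbf{Corollary} Let (\ref{gamma}) and Assumptions 1 and 2 hold, and let two agents of the same type be eager. Then $\Gamma^f(\gamma)$ has a trade equilibrium. So does $\Gamma(\gamma)$, provided that the other type either consists of selfish agents or also contains two eager agents.

\bigskip

To see this, let $J^t$ be the eager pair and take any pair of the other type. Then $P^t=0$ at the endowments, so Assumption 3$'$ holds. The proviso gives Assumption 4. In particular, the corollary covers economies in which all agents satisfy Inada conditions, with any weights satisfying (\ref{gamma}).

\section{Sole suppliers}
Lombardi and Tonin (2018) claim that (\ref{gamma}) and Assumptions 1, 2 and 3 yield a trade equilibrium for $\Gamma(\gamma)$. Both of our counterexamples turn on a \textit{sole supplier}, that is, an agent who makes the only positive offer on his side of an open market. A selfish sole supplier always gains by halving his offer, because he still receives everything offered by the other side.

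\bigskip

\noindent \textbf{Example 1}. Agents 1 and 2 have endowment $(4,0)$, agents 3 and 4 have endowment $(0,4)$, and all are selfish:
\[
V_1=x_1+\sqrt{y_1},\qquad V_2=2x_2+y_2,\qquad V_3=\sqrt{x_3}+y_3,\qquad V_4=x_4+2y_4.
\]
Assumptions 1, 2, 3 and 4 hold, and there is even an eager agent on each side. A trade equilibrium would have no sole supplier, so $a_2>0$ and $b_4>0$. Agent 2 gets $8+a_2(B/A-2)$ and can secure $8$ by offering nothing. Hence $B/A\geq2$. In the same way, agent 4 requires $A/B\geq 2$. These inequalities are incompatible, so neither $\Gamma(\gamma)$ nor $\Gamma^f(\gamma)$ has a trade equilibrium.

\bigskip

The example refutes both the theorem and the corollary of Lombardi and Tonin (2018). The error lies in their Lemma 3, which concerns the perturbed game with price $(B+\eta)/(A+\eta)$. It claims a positive lower bound on one of the totals in equilibrium, independent of $\eta$. The proof uses that $1-a_i/(A+\eta)\to1$ as $a_i\to0$, but this convergence is not uniform in $\eta$. In Example 1, the perturbed game has the equilibrium $a_2=b_4=0$, $a_1=b_3=q$, where $q$ solves the first-order condition $2\sqrt q\,(q+\eta)=\eta$. Since $q\leq(\eta/2)^{2/3}$, both totals vanish with $\eta$.

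The next example shows that replacing Assumption 3 by Assumption 3$'$ is not enough.

\bigskip

\noindent \textbf{Example 2}. Keep the same endowments and let
\begin{align*}
&V_1=x_1+\tfrac14\sqrt{y_1}+u_3+u_4,\qquad V_2=2x_2+y_2,\\
&V_j=u_j=x_j+\tfrac14\sqrt{x_j}+y_j,\quad\text{for } j=3,4.
\end{align*}
Agents 1, 3 and 4 are eager, and (\ref{gamma}) and Assumptions 1, 2, 3 and 3$'$ hold. Suppose that $\Gamma(\gamma)$ has a trade equilibrium. While the market is open, $x_1+x_3+x_4$ does not depend on $a_1$, so $V_1$ is strictly increasing in $a_1$. Thus $a_1=4$. A positive offer by agent 2 would then give $B/A<2$, so $a_2=0$ and $A=4$.

Next, $B\geq2$. Indeed, if $B<4$, agents 3 and 4 can both raise their offers, so $\frac AB(1-\frac{b_j}B)\leq m_j\leq1$ for $j=3,4$ (see Lemma 1 in the appendix). Adding these gives $A/B\leq2$. Therefore
\[
V_1=12-B+\tfrac14\big(\sqrt B+\sqrt{x_3}+\sqrt{x_4}\big)\leq 12-2+\tfrac14(3+2+2)<12.
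\]
By offering nothing, agent 1 closes the market and gets $12$. Hence $\Gamma(\gamma)$ has no trade equilibrium.

\bigskip

In this example, competition makes agents 3 and 4 pay agent 1 in a commodity that he values less than they do. Since he cares about them, he prefers to cancel the exchange.

Both examples extend to every violation of Assumptions 3$'$ and 4. Consequently, no weaker condition on the numbers $m_i^0$ and on the set of agents allowed to be altruists guarantees trade in $\Gamma(\gamma)$. The proof of the theorem does not use this fact.

\bigskip

\noindent \textbf{Proposition} Fix a set of agents satisfying Assumption 1 and numbers $m_i^0\in[0,\infty)$. In each of the following cases, there is an economy with these rates at the endowments, satisfying (\ref{gamma}) and Assumption 2, for which $\Gamma(\gamma)$ has no trade equilibrium.
\begin{itemize}
\item[(i)] The numbers violate Assumption 3$'$. All agents can then be taken to be selfish.
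\item[(ii)] For some agent $k$, no other agent of his type is eager. Agent $k$ can then be taken to be the only altruist.
\end{itemize}

\begin{proof}
Let $n=|I|$. Put $h_r(z)=rz/(1+nrz)$ for $0<r<\infty$, and $h_\infty(z)=\sqrt z/(1+n\sqrt z)$. Each $h_r$ is strictly increasing and strictly concave, with $h_r(0)=0$, $h_r'(0)=r$ and $h_r<1/n$. In subscripts, division by zero gives $\infty$.

(i) Take unit endowments, with $u_i=x_i+h_{1/m_i^0}(y_i)$ for type 1 and $u_i=h_{1/m_i^0}(x_i)+y_i$ for type 2. At a trade equilibrium, let $J^t$ be the set of agents of type $t$ with positive offers. There is no sole supplier, so $|J^t|\geq2$. No $i\in J^1$ gains by lowering his offer, so $\frac BA(1-\frac{a_i}A)\geq m_i(x_i,y_i)>m_i^0$. Summing over $J^1$, and arguing likewise for $J^2$, gives
\[
(|J^1|-1)\frac BA>\sum_{i\in J^1}m_i^0,\qquad (|J^2|-1)\frac AB>\sum_{i\in J^2}m_i^0.
\]
The product of these inequalities is Assumption 3$'$, a contradiction.

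(ii) Say $k\in I^1$. Let $i$ range over $I^1\setminus\{k\}$ and $j$ over $I^2$. Choose $c>0$ with $cn<m_i^0$ and $cm_j^0<1$ for all such $i$ and $j$. Let $x_k^0=2/c$, give the others unit endowments, set $\gamma_k^j=1$, and take
\[
u_k=cx_k+h_{c/m_k^0}(y_k),\qquad u_i=m_i^0x_i+y_i,\qquad u_j=cx_j+h_{(1/m_j^0)-c}(x_j)+y_j.
\]
Consider a trade equilibrium. As in Example 2, $V_k$ is strictly increasing in $a_k$ while the market is open, so $a_k=2/c$. Then $B/A<cn<m_i^0$, so every $a_i$ is zero and $A=2/c$. If $B<1$, adding the inequalities of Lemma 1 for two agents of type 2 gives $A/B\leq2/c=A$, which is impossible. So $B\geq1$. Closing the market changes $V_k$ by $B$ minus at most $n$ terms, each smaller than $1/n$. This is a gain, a contradiction.
\end{proof}

\section{Concluding remarks}
Under Assumptions 1, 2 and 3$'$, and with altruism directed at the opposite side, a small floor on total offers selects an open market without constraining anybody at the margin. The only deviation that needs separate attention is the closing of the market by a sole supplier. Either Assumption 4 or the forfeiture of unmatched offers disposes of it.

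Our hypotheses are sharp in the sense of the Proposition, but we do not claim that they are necessary in each individual economy. A characterization economy by economy would have to use the size of the weights and the utilities away from the endowments. We leave this question open.

\appendix
\section{Appendix}
The proof consists of three lemmas and a closing step. Condition (\ref{gamma}) and Assumptions 1 and 2 are in force. The model is symmetric in the two types, so we argue for type 1. The first lemma records two facts about a single agent.

\bigskip

\noindent \textbf{Lemma 1} Fix the offers of all agents other than $i\in I^1$, with $B>0$. On the interval of offers $a_i$ for which $A>0$, the payoff $V_i$ is concave in $a_i$. If $a_i<x_i^0$ lies in this interval and agent $i$ cannot gain by raising it, then
\begin{equation}\label{foc}
\frac BA\Big(1-\frac{a_i}A\Big)\leq m_i(x_i,y_i).
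\end{equation}

\begin{proof}
Let $A_{-i}=A-a_i$. By (\ref{rule}), $y_i=B\big(1-\frac{A_{-i}}{a_i+A_{-i}}\big)$ is concave in $a_i$, while $x_i$ and the bundles of type 2 are affine in $a_i$. By (\ref{gamma}), $V_i$ is a concave non-decreasing function of these quantities alone. Hence it is concave in $a_i$.

The left side of (\ref{foc}) is $dy_i/da_i$. If (\ref{foc}) failed, it would also fail at all slightly larger offers. At those offers agent $i$'s bundle is interior and
\[
\frac{du_i}{da_i}=\frac{\partial u_i}{\partial y_i}\Big(\frac{dy_i}{da_i}-m_i\Big)>0.
\]
So a small raise would increase $u_i$. It harms no agent of type 2, so it would increase $V_i$.
\end{proof}

\bigskip

The second lemma says that in a thin market somebody wants to offer more.

\bigskip

\noindent \textbf{Lemma 2} Under Assumption 3$'$, there is an $\epsilon>0$, smaller than every agent's endowed quantity, with the following property. If the market is open and no agent can gain by raising his offer, then $A>\epsilon$ and $B>\epsilon$.

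\bigskip

\begin{proof}
Each bundle differs from its owner's endowment by at most $A$ in commodity $x$ and at most $B$ in commodity $y$. So we can choose $\delta>0$, smaller than every endowed quantity, such that $P^1P^2<1$ whenever $A,B\leq\delta$. When $A\leq\delta$, the bundles of type 1 lie in a fixed compact set on which $x_i>0$, and similarly for type 2 when $B\leq\delta$. So there is an $M\geq1$ such that $P^1\leq M$ whenever $A\leq\delta$, and $P^2\leq M$ whenever $B\leq\delta$. Put $\epsilon=\delta/M$.

Take a profile as in the statement. If $A\leq\delta$, then (\ref{foc}) holds for every $i\in J^1$. We sum over $J^1$ and use $\sum_{i\in J^1}a_i/A\leq1$. Together with the same step for type 2, this gives
\[
A\leq\delta\ \Longrightarrow\ \frac BA\leq P^1,\qquad\qquad B\leq\delta\ \Longrightarrow\ \frac AB\leq P^2.
\]
Suppose that $A\leq\epsilon$. The first implication gives $B\leq MA\leq\delta$. Both implications now apply, and $1\leq P^1P^2<1$, a contradiction. The case $B\leq\epsilon$ is symmetric.
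\end{proof}

\bigskip

With this $\epsilon$, let $K$ be the set of profiles in $S$ with $A\geq\epsilon$ and $B\geq\epsilon$. It is non-empty, compact and convex, and payoffs are continuous on it. The third lemma is the usual fixed point argument for a joint constraint.\footnote{We use two textbook results. Berge (1963): the maximizers of a continuous function over a continuous correspondence with non-empty compact values form an upper hemicontinuous correspondence with non-empty compact values. Kakutani (1941): an upper hemicontinuous correspondence from a non-empty compact convex subset of a Euclidean space to itself, with non-empty compact convex values, has a fixed point.}

\bigskip

\noindent \textbf{Lemma 3} There is a profile $\hat s\in K$ from which no agent gains by a deviation that stays in $K$.

\bigskip

\begin{proof}
For $s\in K$, let $\phi_i(s)$ be the set of profiles that are best for agent $i$ among those in $K$ that differ from $s$ at most in his offer. For $i\in I^1$, the admissible offers form the interval $[\max\{0,\epsilon-A_{-i}\},\,x_i^0]$, which varies continuously with $s$. By Berge's theorem and Lemma 1, each $\phi_i$ is upper hemicontinuous with non-empty compact convex values. The same is true of the average $\frac1{|I|}\sum_{i\in I}\phi_i$, whose values lie in $K$ by convexity. Kakutani's theorem gives $\hat s=\frac1{|I|}\sum_{i\in I}s^i$ with $s^i\in\phi_i(\hat s)$. The vectors $s^i-\hat s$ sum to zero, and $s^i-\hat s$ vanishes outside coordinate $i$. Hence each is zero, and $\hat s\in\phi_i(\hat s)$ for all $i$.
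\end{proof}

\bigskip

It remains to remove the floor.

\bigskip

\begin{proof}[Proof of the Theorem]
Take $\hat s=(\hat a,\hat b)$ from Lemma 3. Raising an offer never leads out of $K$, so Lemma 2 gives $\hat A>\epsilon$ and $\hat B>\epsilon$. Each agent's offer is therefore a local maximum of his payoff. By the concavity in Lemma 1, it is optimal among all offers that keep the market open. The only other deviation is the withdrawal of a sole supplier, say $i\in I^1$.

In $\Gamma^f(\gamma)$, withdrawal gives him the bundle $(x_i^0,0)$ and gives each $j\in I^2$ the bundle $(0,y_j^0-\hat b_j)$. As $a_i\downarrow0$, the bundles of type 2 tend to these same bundles, while his own tends to $(x_i^0,\hat B)$. So withdrawal is worse for him than a small positive offer, and $\hat s$ is a trade equilibrium.

Under Assumption 4, there is no sole supplier at $\hat s$. A selfish one would gain by halving his offer, which keeps the market open. An altruistic one would have an eager competitor $k$ who offers nothing and so holds his endowment. For that agent, (\ref{foc}) would read $0<\hat B/\hat A\leq m_k^0=0$. Hence $\hat s$ is a trade equilibrium for $\Gamma(\gamma)$.
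\end{proof}

\end{document}
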